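# A POLAR CONSTRUCTION WITH A COMPLETE POLE AND RICE'S THEOREM FOR COMPLETE FINITELY AXIOMATIZABLE THEORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Peretyat'kin's relation of coincidence of model-theoretic properties in a finite rich signature. From a program and sentences Ψ₀, …, Ψₘ we compute a sentence that has the same model-theoretic properties as Ψᵢ if the program outputs i ≤ m, and is complete otherwise. Hence no nontrivial model-theoretic property of complete finitely axiomatizable theories is decidable, even when the input is promised to be complete. Every c.e. equivalence relation reduces to coincidence on complete sentences. We also answer a question of Peretyat'kin: the theory of the semantic class generated by any one model is Π⁰₁-hard. This fails for general nonempty semantic classes, whose theories have exactly the PA degrees.

**Keywords.** Complete sentence, model-theoretic property, Cartesian extension, polar construction, Rice's theorem, semantic class.

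Peretyat'kin [1] proved that coincidence of model-theoretic properties of complete finitely axiomatizable theories is Σ⁰₁-hard. His tool is a *polar construction*, which yields a theory with one finite rigid model if a program halts, and an essentially undecidable theory otherwise. The negative instances of this reduction are therefore incomplete. It leaves open whether an algorithm can succeed on all complete inputs, where the axiom already gives a decision procedure for the whole theory.

We show that no algorithm can, for any nontrivial property. The proof rests on a polar construction whose halting pole can be prescribed and whose other pole is complete (Theorem 0.1). Sections 1–4 give the construction, and Section 5 derives the lower bounds. Section 6 answers Question 5.5 of [1] and shows how far the bounds of [1] for semantic classes extend.

## Preliminaries

Signatures are finite. A sentence is identified with the theory it axiomatizes, and complete theories are consistent. Sorts are represented by unary predicates, and functions by their graphs. We fix a finite *rich* signature σ, that is, one with a symbol of arity at least two or with two unary function symbols.

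We recall the notions of [1]. A formula is ∃∩∀ in a theory if it is equivalent there both to an existential and to a universal formula. Two theories are *algebraically isomorphic*, T ≈ S, if they have a common definitional extension in which each signature is ∃∩∀-definable in the other.

Let κ be a finite list of ∃∩∀ formulas. The *Cartesian extension* 𝔐⟨κ⟩ adds to 𝔐, for each formula in κ, a new sort of the tuples satisfying it, together with the coordinate relation. The theory of these extensions of models of T is T⟨κ⟩. Formulas without free variables are allowed, so that a true sentence adds one point. This agrees with the absorption of finite rigid models in [1, Theorem 3.2].

Write T ≃\* S if T⟨κ⟩ ≈ S⟨κ′⟩ for some κ, κ′. Write T ≃ S if some computable isomorphism of the Tarski–Lindenbaum algebras matches every completion of T with a ≃\*-equivalent completion of S. This is *coincidence of model-theoretic properties*. Both are equivalence relations, and ≃\* implies ≃ [1, Lemma 1.3]. They agree on complete theories. A *model-theoretic property* is a ≃-closed class of complete theories.

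**Theorem 0.1** [Polar construction with a complete pole]. *From a program e without input and σ-sentences Ψ₀, …, Ψₘ one can compute a sentence F = F(e; Ψ₀, …, Ψₘ) of a finite signature such that:*

*(a) if e outputs i ≤ m, then F ≃\* Ψᵢ;*

*(b) otherwise F is complete and its models are infinite.*

The signature reduction procedure (see [1, Section 3]) computes from any sentence a ≃-equivalent σ-sentence. We denote its value on F by F^σ. Thus F^σ satisfies (b), and satisfies (a) with ≃.

We use three standard facts. For the first two see [2, Section 2.4].

- **(S1)** Any two structures are elementarily equivalent, respectively, to two definable parts of one countable recursively saturated structure 𝔖.
- **(S2)** Elementarily equivalent structures definable with parameters in such an 𝔖 are isomorphic.
- **(S3)** Two countable disjoint unions of components are isomorphic if every component of either is isomorphic to infinitely many components of the other.

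Below, 𝔖 is always countable and recursively saturated, and definability in 𝔖 allows parameters.

## 1 Finite witnesses of coincidence

**Lemma 1.1.** *(a) The relation ≃\* between sentences is c.e.*

*(b) If T ≃\* S and S ⊢ Φ, there are sentences Θ ≃\* Θ′ such that T ⊢ Θ, S ⊢ Θ′ and Θ′ ⊢ Φ.*

*Proof.* A witness for ≃\* consists of κ, κ′, the existential and universal forms of their formulas, and the definitions of each extended signature in the other. One sentence ε of the joint signature says that the two reducts are Cartesian extensions of their base structures, and that all these forms and definitions are correct.

Let Θ say of 𝔐 that 𝔐⟨κ⟩, expanded by the existential definitions, satisfies ε. This is first-order, since a quantifier over 𝔐⟨κ⟩ splits into finitely many quantifiers over tuples from 𝔐. Define Θ′ symmetrically. Then ε is a common definitional extension of Θ⟨κ⟩ and Θ′⟨κ′⟩, so Θ ≃\* Θ′.

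The witness works for sentences Ψ, Ψ′ exactly when Ψ ⊢ Θ, Ψ′ ⊢ Θ′, and ε proves that the first base satisfies Ψ iff the second satisfies Ψ′. This gives (a). For (b), first add to ε the statement that the second base satisfies Φ. □

When checking algebraic isomorphisms we use the following observations without comment. The cells of a finite partition into ∃-definable sets are ∃∩∀. So is the graph of an ∃-definable function with ∃∩∀ domain. A relation on 𝔐⟨κ⟩ given sort by sort by ∃∩∀ conditions on coordinates is ∃∩∀.

## 2 Webs

A *scale* is a discrete linear order L with least element 0 and greatest element N ≠ 0. The element 0 is marked by a unary predicate. A finite scale is identified with {0, …, N}. All infinite scales are elementarily equivalent. A *galaxy* is a maximal set of elements of L at finite distance from one another. An isomorphism *over* f: L → L′ is one that extends f.

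We need structures whose number of components becomes invisible when the scale is infinite. A *web* over L is a set X with the following data:

- a map onto L, whose fibres X_η are called *levels*;
- commuting permutations β, γ that preserve levels;
- a partial injection α that raises the level by one.

The axioms are:

- **(W1)** If y has level below N, exactly one of y, βy lies in dom α, and y ∈ dom α iff γy ∈ dom α. On X_N, β is the identity.
- **(W2)** If y has level above 0, exactly one of y, γy lies in ran α, and y ∈ ran α iff βy ∈ ran α. On X₀, γ is the identity.
- **(W3)** For y ∈ dom α we have αβ²y = βαy and αγy = γ²αy.

Components and distances refer to the graph of α, β, γ. A *subweb* is a union of components that meets every level. Subwebs and nonempty disjoint unions of webs over L are webs.

Let G_η be ℤ/2^η if the distance from 0 to η is finite, and the group of 2-adic integers otherwise. Define G_{N−η} in the same way from the distance between η and N. The *coordinate web* has levels G_{N−η} × G_η and operations

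β(η,u,v) = (η,u+1,v),  γ(η,u,v) = (η,u,v+1),  α(η,2u,v) = (η+1,u,2v).

Over a finite scale it is finite and connected.

**Lemma 2.1.** *(a) Every component of a web is isomorphic over L to a component of the coordinate web.*

*(b) Let X, X′ be webs over infinite scales L, L′, all definable in 𝔖. Every isomorphism f: L → L′ extends to an isomorphism X → X′.*

*Proof.* (a) Put u = 0 on X_N and v = 0 on X₀. For y ∈ dom α require

u(y) = 2u(αy),  u(βy) = 2u(αy)+1,  v(αy) = 2v(y),  v(γαy) = 2v(y)+1.

By (W1) and (W2), these equations determine u and v one binary digit at a time. Each digit is defined by a first-order formula, computable from its place number. Induction on the number of digits, using (W3), shows that β adds 1 to u and fixes v, while γ adds 1 to v and fixes u. For example, for y ∈ dom α the carry is

u(β²y) = 2u(βαy) = u(y)+2.

So the coordinate map respects the operations, their inverses and their domains. It remains to see that it is injective on a component.

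By induction on the integer j, the power β^(2^j) is the identity on X_{N−j}, and γ^(2^j) is the identity on X_j. Hence the coordinate map is injective on each ⟨β,γ⟩-orbit. By (W1)–(W3), α maps the part of an orbit lying in dom α onto the part of a single orbit lying in ran α. Therefore a component has at most one orbit on each level.

(b) Take y ∈ X_η and y₁, …, yₛ ∈ X′. Consider the following conditions on y′ ∈ X′: its level is f(η), its coordinates have the same digits as those of y, and its distance from each yᵢ exceeds every integer. They form a recursive type with finitely many parameters.

Since L′ is infinite, at least one coordinate group on level f(η) is 2-adic. Thus any orbit on this level has infinitely many points that agree with y in a given finite set of digits. Balls are finite, so the type is finitely satisfiable, and it is realized. By (a), the components of y and y′ are isomorphic over f.

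The component of y therefore has infinitely many copies in X′. The argument is symmetric, and (S3) applies. □

## 3 Clocks and frames

From e and m compute a deterministic two-counter machine [3] with stop states q₀, …, qₘ and a different initial state. Started with zero counters, it stops in qᵢ if e outputs i ≤ m, and otherwise runs forever. The instruction applied depends only on the state and on which counters are zero. It changes each counter by at most one. Exactly the stop states have no instructions.

A *position* consists of a state, a discrete linear order [0,r] with endpoints, and marked points a, b ≤ t in this order. It is *final* if t = r. If it is not final and its state is not a stop state, the *next position* is obtained by applying the instruction to the state and to the counters a, b, and increasing t by one.

A *clock* over L is a set of nodes. Each node x has a height h(x) ∈ L and a position on its own order O_x. These orders are pairwise disjoint. Heights are added cyclically, so that N+1 = 0. The axioms are:

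- **(C1)** A non-final node x is not in a stop state. It has a successor ν(x) of height h(x)+1, and a given isomorphism O_x → O_{ν(x)} carrying the next position of x to the position of ν(x). Final nodes have no successor.
- **(C2)** For each node y, every position on O_y whose next position is that of y corresponds to exactly one x with ν(x) = y.
- **(C3)** Each final node x has a given isomorphism of O_x onto an initial segment of L. Every final position on a segment [0,r] of L is represented in this way by exactly one final node of each height.
- **(C4)** A distinguished node x₀ has height 0, the initial state, a = b = t = 0, and a given isomorphism of its order onto L.

These are finitely many first-order conditions. Orders of different nodes are linked only by the isomorphisms just listed.

**Lemma 3.1.** *(a) If the machine stops after n steps, every clock has N ≤ n.*

*(b) If the machine makes at least N steps, there is, up to isomorphism, exactly one clock over {0, …, N} whose orders O_x are all finite. It is finite and rigid.*

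*(c) Let two clocks over infinite scales L, L′ be definable in 𝔖. Every isomorphism f: L → L′ extends to an isomorphism of the clocks.*

*Proof.* (a) If N > n, then νⁿ(x₀) is a non-final node in a stop state.

(b) When the orders are finite, every node leads to a final node. By (C3) and (C2), the nodes then correspond bijectively to pairs consisting of a height and a position on some [0,r], r ≤ N, that leads to a final position. These pairs do form a clock, because by hypothesis the pair required in (C4) is among them. Each node is determined by its position and height, so the clock is rigid.

(c) The heights exclude cycles of ν. Hence the components of its graph are trees of bounded degree. Suppose h(x′) = f(h(x)). Any isomorphism between the positions of x and x′ extends along these trees, forwards by (C1) and backwards by (C2). The result is an isomorphism of the components, apart from the maps into L given in (C3) and (C4).

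A component has at most one final node. By (C3), f matches the components with final nodes, including their maps into L and L′. The component of x₀ has no final node, and f matches it with that of x₀′ by (C4). Call the remaining components *free*.

Let x lie in a free component. Then r−t is infinite, and the machine never stops when run from the position of x. Fix a quantifier rank p and an integer s > 2^p. Form a finite position with the same state as follows:

- keep the finite gaps between consecutive points among 0, a, b, t;
- give each infinite gap below t the length s+1;
- put r−t = s.

By the Ehrenfeucht–Fraïssé game for discrete orders, the new position agrees with that of x on sentences of rank p. Each counter either keeps its finite value, or was infinite and now exceeds s. So the next s instructions are the same as for x, and the new position leads to a final one. By (C3) and (C2), it occurs in the second clock at height f(h(x)). Different values of s give different nodes.

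Now take finitely many nodes of the second clock, including x₀′. Ask for a node x′ of height f(h(x)), at infinite distance from these nodes, whose position is elementarily equivalent to that of x. This type is recursive, and we have just shown that it is finitely satisfiable. A realization has r−t infinite, so it lies in a free component. By (S2) its position is isomorphic to that of x.

Thus every free component has infinitely many free copies over f in the other clock. Symmetry and (S3) finish the proof. □

A *frame* is a scale with a clock and a web X over it. Let Fr be the sentence defining frames. Introduce a *hidden signature* ρ consisting of σ, taken in relational form, and new symbols J, Z, D. Let Ω be the conjunction of the following statements.

- **(Ω1)** J is a map on the union of the orders O_x that embeds each of them onto an initial segment of L.
- **(Ω2)** Z is a set of nodes, and y ∈ Z iff y = x₀ or y = ν(x) for some x ∈ Z.
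- **(Ω3)** D ⊆ X, and y ∈ D iff either y ∈ X_N, or y ∈ dom α and αy ∈ D.
- **(Ω4)** The σ-relations are confined to D₀ = D ∩ X₀ and form a σ-structure on it. For some i ≤ m, this structure satisfies Ψᵢ and Z contains a node in state qᵢ.

**Lemma 3.2.** *(a) If the machine stops in qᵢ after n steps, all models of Fr ∧ Ω have N = n, and Fr ∧ Ω ≃\* Ψᵢ.*

*(b) If it runs forever, Fr ∧ Ω has no model with finite scale, and Fr has a model with infinite scale.*

*Proof.* Consider a model of Fr ∧ Ω with finite scale. By (Ω1) its clock is the one in Lemma 3.1(b), and J is uniquely determined. Induction on t shows that Z is the trajectory of x₀. A node in a stop state is final. So (Ω4) says that the machine stops after exactly N steps, in some qᵢ, and that the structure on D₀ satisfies Ψᵢ. This proves the first claim in (b). The second follows by compactness, since in case (b) there are frames over all finite scales.

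In case (a) every scale is finite, by Lemma 3.1(a). By Lemma 2.1(a), X is a union of copies of the finite coordinate web. Condition (Ω3) says that D = {u = 0}, so D₀ has exactly one point in each copy. Thus the models of Fr ∧ Ω are obtained from the models 𝔐 of Ψᵢ by attaching one coordinate web to each element, and adding a fixed finite rigid structure, the scale with its clock.

Their universes consist of finitely many copies of 𝔐 and finitely many points. Their relations are quantifier-free in the coordinates. Conversely, each added point is ∃-definable by the diagram of the finite rigid structure. The web points with coordinates (η,u,v) are exactly the points β^u γ^v α^η y with y ∈ D₀. This defines each copy of 𝔐, and its coordinate map, existentially. Hence Fr ∧ Ω is algebraically isomorphic to a Cartesian extension of Ψᵢ. □

## 4 The polar construction

The sentence F must impose Ω when the scale is finite, and retain no information about the hidden relations when it is infinite. We split the verification of Ω into three pieces of data: a game tree, the assignment of atomic facts to its leaves, and the truth values of the leaves. They will travel along the three sides of a triangle whose size is the scale. No place in the triangle carries all three.

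**The game.** Fix a frame with universe W and web X. Replace each R ∈ ρ by a symbol R⁺ with one more argument, and regard R⁺(w̄,x) as false when x ∉ X. An interpretation of these symbols is a subset H of the set of *atoms*

U = ⊔_{R∈ρ} W^{ar R} × X.

The set U is a web, being a disjoint union of copies of X. Let Ω⁺ say that each R⁺(w̄,x) is independent of x ∈ X and that the resulting relations satisfy Ω. Include also the tautologies ∀w̄∀x(R⁺(w̄,x) ∨ ¬R⁺(w̄,x)) as conjuncts.

Put Ω⁺ in prenex form, with matrix in conjunctive normal form and the tautologies retained. Further universal variables can select a clause, and further existential variables a literal in it, each variable w supplying the bit "w = 0". After adding vacuous quantifiers, Ω⁺ takes the form

∀w₁ ∃w₂ … Q w_d (the literal instance λ(w̄) is true),

where the quantifiers alternate and d ≥ 2. Once the frame is fixed, λ(w̄) has one of four *kinds*: constantly true, constantly false, a positive occurrence of an atom, or a negative occurrence of an atom. The kind and the atom are quantifier-free definable from w̄ in the frame. Because of the tautologies, every atom has occurrences of both signs.

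Let V_j = (W × {0,1} × X)^j for 0 ≤ j ≤ d. These sets form a tree under restriction, with leaves Y = V_d. For j ≥ 1 make V_j a web through its last X-coordinate. An inner node belongs to player ∀ if its depth is even, and to ∃ otherwise. A move with middle coordinate 0 is a *resignation*, after which play continues.

A leaf without resignations receives the kind and the atom of λ(w̄), where w̄ lists its W-coordinates. Any other leaf receives the constant kind that makes the **last** player who resigned lose. A set H ⊆ U determines the set P ⊆ Y of true leaves. A ∀-node is true if all its children are true, and an ∃-node is true if some child is true. We have:

- **(G1)** Kinds, assigned atoms and truth values do not depend on the X-coordinates of the moves.
- **(G2)** Every ∃-node has a false child, and every ∀-node has a true child.
- **(G3)** The root is true iff H satisfies Ω⁺.

Property (G1) is immediate. For (G2), observe that after a resignation the opponent wins by never resigning afterwards. Thus resigning never helps, and backward induction gives (G3).

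**Seven theories.** Each theory below describes a structure over L with a web Y.

| Theory | Additional data | Axioms |
|---|---|---|
| Γ₀ | None | Y is a web. |
| Γ_tree | Webs V₁, …, V_{d−1} and parent maps, with V_d = Y | For 1 ≤ j < d, the children of each element of V_j form a subweb of V_{j+1}. |
| Γ_atom | A web U, a partition of Y into four kinds, and a map from the two non-constant kinds to U | Each constant kind is a subweb. For each atom, its positive occurrences form a subweb, and so do its negative ones. |
| Γ_bit | A set P ⊆ Y | P and Y∖P are subwebs. |
| Γ_frame | The tree and atom data, a frame over L, and coordinate maps and predicates | The tree and atom data are constructed from the frame as above. |
| Γ_val | The atom data, P, and H ⊆ U | Γ_atom holds. H and U∖H are subwebs. P is the set of leaves true under H. |
| Γ_game | The tree data and P | Γ_tree holds. With values computed from P, the root is true and (G2) holds. The children of any node that have a given value form a subweb or the empty set. |

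All seven are finitely axiomatized. The theory Γ_frame implies Γ_tree and Γ_atom. Here (G1) gives closure under the web operations, resignations supply both constant kinds, and the tautologies supply the occurrences. Both Γ_val and Γ_game imply Γ_bit, since in each case P and its complement are nonempty unions of subwebs.

**Lemma 4.1.** *(a) If there is a frame over L, each of the seven theories has a model over L.*

*(b) Let two models of the same one of these theories, over infinite scales L, L′, be definable in 𝔖. They are isomorphic over every isomorphism f: L → L′.*

*Proof.* We begin with (b). For Γ_frame, Lemmas 2.1(b) and 3.1(c) give an isomorphism of the frames, which extends by coordinates. In the other cases we apply Lemma 2.1(b) repeatedly to definable subwebs.

For Γ₀ match Y. For Γ_bit match P and its complement separately. For Γ_tree match V₁, then the children of each matched pair, and so on down the tree.

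For Γ_atom match U and the two constant kinds. Then match the positive and the negative occurrences of each matched pair of atoms. For Γ_val do the same, but match H and U∖H separately. The set P is then preserved.

For Γ_game proceed down the tree, matching true children with true children and false with false. This is possible because the depth and value of a node determine which values occur among its children. Indeed, a false ∃-node has only false children, and by (G2) a true ∃-node has children of both values. The case of ∀-nodes is dual.

For (a), the frame gives a model of Γ_frame. Build the other models in the order just described, using a fresh copy of X for each subweb. □

**The sentence F.** Let Δ = {(i,j) ∈ L² : i ≤ j}. Two points of Δ are *neighbours* if they differ by ±(1,0), ±(0,1) or ±(1,1), without wrapping around. Assign theories to the points of Δ as follows:

- the corners (0,0), (N,N), (0,N) receive Γ_frame, Γ_val, Γ_game, respectively;
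- the other points of the sides i = 0, i = j, j = N receive Γ_tree, Γ_atom, Γ_bit, respectively;
- interior points receive Γ₀.

Thus the theory of a corner implies the theories of its two sides. The sentence F says the following.

- **(F1)** L is a scale. The other elements are partitioned into fibres indexed by Δ. Each fibre, together with L, is a model of its assigned theory and has no further elements or relations.
- **(F2)** For neighbours p, p′ there are given mutually inverse *transport* maps between their fibres. If p and p′ lie on a common side, these are isomorphisms over L of the reducts to the signature of that side. Otherwise they are isomorphisms over L of the webs Y.
- **(F3)** Transport around three mutual neighbours is the identity on Y.

The fibre of an element is recorded by two functions into L, and there are six directions of transport. So F is a single sentence of finite signature, computable from e and Ψ₀, …, Ψₘ.

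**Proof of Theorem 0.1.** If L is finite, the neighbour graph on Δ is a triangle in the triangular lattice. If L is infinite, its components are the nonempty intersections of Δ with products of two galaxies. Each of them is one of the following:

- a plane meeting no side;
- a half-plane bounded by part of one side;
- a sector at one corner, bounded by parts of its two sides.

In every case a component, with its elementary triangles filled in, is simply connected. By (F3), *transport of Y within a component does not depend on the path*. The other sorts are transported only along sides, where there are no cycles.

*Finite scales.* Identify all the webs Y by transport, and identify the other sorts along their sides. A model of F is then determined by the frame at (0,0) and the set H at (N,N). The tree at (0,N) is the one built from this frame, and P is its set of leaves true under H. The root is true, so Ω⁺ holds by (G3).

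Conversely, take a frame and a set H satisfying Ω⁺. Then H is a union of copies of X. It is nonempty and proper, since x₀ ∈ Z and 0 ∉ Z. Hence Γ_val holds, and Γ_game holds by (G1)–(G3). Placing copies of these data in the fibres, with identity transports, gives a model of F.

So the models of F with finite scale are, up to isomorphism, exactly the structures I(𝔄) built in this way from models 𝔄 of Fr ∧ Ω with finite scale.

*Proof of (a).* Suppose the machine stops in qᵢ after n steps. By Lemmas 3.1(a) and 3.2(a), every model of F has the form I(𝔄) with N = n. In particular, each element of L is ∃∩∀-definable.

The universe of I(𝔄) consists of the universe W of 𝔄 and a fixed finite list of products of copies of W and X. Its relations are quantifier-free in the coordinates and the elements of L.

Conversely, the product containing a given element of I(𝔄), and the coordinates of that element, are ∃-definable. One transports the element to (0,0) along a fixed path and applies the coordinate maps and predicates. For sorts other than Y the path runs along their side. Finally, R(w̄) holds iff, for some x ∈ X, the atom (R,w̄,x) is transported into H at (N,N). It fails iff some such atom is transported into U∖H.

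Hence F is algebraically isomorphic to a Cartesian extension of Fr ∧ Ω. By Lemma 3.2(a), F ≃\* Ψᵢ.

*Proof of (b).* Suppose the machine runs forever. By Lemma 3.2(b), F has no model with finite scale, and there is a frame with infinite scale.

In each component Λ of Δ choose a point p_Λ lying on every side that meets Λ. Put a model of the required theory at p_Λ, using Lemma 4.1(a). Put copies of its appropriate reducts at the other points of Λ, with identity transports. This is a model of F.

Now take any two models of F. By (S1) we may assume that they are definable in 𝔖. Their scales are infinite, so (S2) gives an isomorphism f between them. It induces a bijection between the two triangles and between their components.

For each Λ, Lemma 4.1(b) gives an isomorphism over f from the fibre at p_Λ to the fibre at f(p_Λ). Extend it over Λ by transport, reaching each side point along its side. The resulting maps are isomorphisms of fibres. They commute with all transports, by path independence on Y and by the absence of cycles for the other sorts. Their union is an isomorphism of the two models. Hence F is complete. □

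## 5 Complexity of coincidence on complete theories

From now on the given sentences have signature σ.

**Theorem 5.1** [Rice's theorem for complete sentences].

*(a) Let Θ₀, Θ₁ be complete sentences with Θ₀ ≄ Θ₁, and let A₀, A₁ be disjoint c.e. sets. There is a computable sequence of complete sentences Ξ_k such that*

Ξ_k ≃ Θᵢ ⇔ k ∈ Aᵢ  (i = 0, 1).

*(b) Suppose a partial computable function is defined on all complete sentences and takes equal values on ≃-equivalent ones. Then it is constant on the complete sentences.*

*Proof.* (a) By the recursion theorem, compute from k a program e that knows the sentence F = F(e; Θ₀, Θ₁) and acts on the first of the following events that it sees:

1. If k is enumerated into Aᵢ, it outputs i.
2. If a witness for F ≃\* Θᵢ appears, it outputs 1−i.

The second search is possible by Lemma 1.1(a). The program never acts on the second event, for this would give Θᵢ ≃ F ≃ Θ_{1−i}.

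If k ∈ Aᵢ, the program therefore outputs i, and F ≃ Θᵢ. Otherwise neither event ever occurs, so F is complete and equivalent to neither Θ₀ nor Θ₁. In all cases F is complete. Put Ξ_k = F^σ.

(b) Suppose the values at Θ₀ and Θ₁ differ. Apply (a) to computably inseparable sets A₀, A₁. The values at Ξ_k give a computable separation, a contradiction. □

For example, no algorithm that is given a complete sentence can decide whether it has a finite model. Thus Trakhtenbrot's theorem holds under the promise of completeness. Taking A₀ creative and A₁ empty gives the lower bound of [1, Theorem 3.2(a)] with all instances complete and with one side any fixed complete sentence.

**Theorem 5.2.** *For every c.e. equivalence relation R on ℕ there is a computable sequence of complete sentences Ξ_k such that k R l iff Ξ_k ≃ Ξ_l.*

*Proof.* A c.e. equivalence relation E with at least two classes is *uniformly finitely precomplete* if there is a total computable function g with the following property. For every finite set B, if φ_c(x) converges to a number E-equivalent to a member of B, then g(B,c,x) E φ_c(x). Every c.e. equivalence relation is computably reducible to such an E (Montagna [4]; see [5, Definition 7 and Fact 9]).

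Start with two inequivalent complete sentences and close under all the operations F^σ(e; Ψ₀, …, Ψₘ). By Theorem 0.1 this gives a c.e. set of complete sentences. Enumerate it as Θ₀, Θ₁, …, and put k E l iff Θ_k ≃ Θ_l. By Lemma 1.1(a), E is c.e.

Given B = {b₀, …, bₘ}, c and x, let e wait until φ_c(x) converges and is found to be E-equivalent to some bᵢ, and then output i. Let g(B,c,x) be an index of F^σ(e; Θ_{b₀}, …, Θ_{bₘ}) in the enumeration. For empty B choose any value. Theorem 0.1(a) shows that g has the required property. A reduction of R to E now gives the sequence Ξ_k. □

## 6 Complexity of semantic classes

A class M of σ-structures is *semantic* if it is closed under the relation Th(𝔐) ≃ Th(𝔐′). The least semantic class containing 𝔐₀ is M[𝔐₀]. Theorem 5.3 of [1] gives Π⁰₁ ≤₁ Th(M) when M is nonempty and all its models have finitely axiomatizable theories. Question 5.5 of [1] asks whether Th(M[𝔐₀]) is Σ⁰₁-hard or Π⁰₁-hard for every 𝔐₀.

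**Theorem 6.1.** *Let M be a nonempty semantic class. Suppose that those theories of its models which are finitely axiomatizable fall into finitely many ≃-classes, possibly none. Then:*

*(a) Σ⁰₁ ≤₁ {Φ : Φ has a model in M};*

*(b) Π⁰₁ ≤₁ Th(M).*

*In particular, Π⁰₁ ≤₁ Th(M[𝔐₀]) for every σ-structure 𝔐₀.*

*Proof.* Let the complete sentences Θ₁, …, Θₛ represent these ≃-classes, and let K be a creative set. By the recursion theorem, compute from k a program e that knows F = F(e; ⊤, ⊥). It outputs 0 if it first sees k enter K. It outputs 1 if it first sees a witness for F ≃\* Θ_j for some j. The latter cannot happen, since F would be both inconsistent and equivalent to a consistent theory.

If k ∈ K, then F^σ ≃ ⊤. Every complete σ-theory is then equivalent to a completion of F^σ, so F^σ has a model in M. If k ∉ K, then F^σ is complete and equivalent to no Θ_j, so it has no model in M.

Conjoining valid sentences of increasing length makes this reduction one-one. This proves (a), and negation gives (b). □

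So the answer to Question 5.5(a) is yes, and the answer to Question 5.5(b) is no. The finiteness assumption cannot be dropped. Recall that a *PA degree* is the Turing degree of a completion of Peano arithmetic.

**Theorem 6.2.** *(a) The Turing degrees of the theories Th(M), for nonempty semantic classes M, are exactly the PA degrees.*

*(b) There is a nonempty semantic class M, generated by countably many models, for which Th(M) is neither Σ⁰₁-hard nor Π⁰₁-hard, even under Turing reductions.*

*Proof.* Let 𝒫 be the set of consistent, deductively closed sets S of σ-sentences satisfying the rule

if Θ ≃\* Θ′ and ¬Θ′ ∈ S, then ¬Θ ∈ S.

By Lemma 1.1(a), 𝒫 is a Π⁰₁ subset of 2^ℕ. It contains Th(M) for every nonempty semantic class M.

Conversely, let S ∈ 𝒫. We show that Mod(S) is semantic. Suppose that 𝔐 ⊨ S, that Th(𝔐) ≃ Th(𝔐′), and that 𝔐′ ⊨ Φ although ¬Φ ∈ S. Lemma 1.1(b) gives Θ ≃\* Θ′ with 𝔐 ⊨ Θ and Θ′ ⊢ Φ. Then ¬Θ′ ∈ S, so ¬Θ ∈ S, a contradiction. Hence 𝒫 is exactly the set of theories in (a).

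For every S ∈ 𝒫, the set {e : ¬F^σ(e; ⊤, ⊥) ∈ S} contains the programs that output 1 and omits those that output 0. These two sets of programs are effectively inseparable. Therefore 𝒫 is *Medvedev complete*: its members uniformly compute members of any given nonempty Π⁰₁ subset of 2^ℕ. By Simpson's theorem [6], any two Medvedev complete nonempty Π⁰₁ subsets of 2^ℕ are computably homeomorphic. The completions of Peano arithmetic form such a set. This proves (a).

By the low basis theorem [7], some S ∈ 𝒫 is low, so it does not compute the halting problem. For each sentence consistent with S, choose a model of S satisfying it. The semantic class generated by these countably many models has theory S. This proves (b). □

## Conclusion

Question 5.4 of [1] asks informally for a polar construction with maximal contrast. Theorem 0.1 gives one precise answer. With Ψ₀ = ⊤, one pole has completions in every ≃-class of complete σ-theories, and the other has a single completion. The second pole cannot be prescribed as well. For any construction satisfying Theorem 0.1, the argument of Theorem 6.1 gives a non-halting program whose sentence avoids any given finite list of ≃-classes. Our complete pole is unstable, because it contains an infinite scale. We do not know whether it can be made stable.

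Besides [1], the closest earlier results are the constructions of Hanf [8] and Peretyat'kin [9]. They pass from axiomatizable to finitely axiomatizable theories but, as [1] points out, do not guarantee the preservation of all model-theoretic properties. The later paper [10] preserves all these properties in comparing predicate calculi of different finite rich signatures. Invariance under ≃ matters in Theorem 5.1. Under logical equivalence alone, Rice's theorem fails for finitely axiomatized theories (see [11]), since truth in a fixed finite structure is decidable.

Webs use the doubling relation of the Baumslag–Solitar group. Forcing infinite components by finitely many local axioms is the idea behind the complete sentences of Makowsky [12] and Peretyat'kin [13]. Clocks conceal one computation among finite imitations of all its possible local patterns; a similar idea is used for quasiperiodic tilings by Durand and Romashchenko [14].

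## References

1. M.G. Peretyat'kin, Complexity estimates for the relation of coincidence of model-theoretic properties with an application to semantic classes, *Matematicheskii Zhurnal* (Almaty) 18 (2018), no. 3.
2. C.C. Chang, H.J. Keisler, *Model Theory*, 3rd ed., North-Holland, 1990.
3. M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
4. F. Montagna, Relatively precomplete numerations and arithmetic, *J. Philos. Logic* 11 (1982), 419–430.
5. U. Andrews, A. Sorbi, Effective inseparability, lattices, and pre-ordering relations, arXiv:1901.06136.
6. S.G. Simpson, Π⁰₁ sets and models of WKL₀, in *Reverse Mathematics 2001*, Lecture Notes in Logic 21, 2005, 352–378.
7. C.G. Jockusch, R.I. Soare, Π⁰₁ classes and degrees of theories, *Trans. Amer. Math. Soc.* 173 (1972), 33–56.
8. W. Hanf, Model-theoretic methods in the study of elementary logic, in *The Theory of Models*, North-Holland, 1965, 132–145.
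9. M.G. Peretyat'kin, *Finitely Axiomatizable Theories*, Plenum, 1997.
10. M.G. Peretyat'kin, Virtual algebraic isomorphisms between predicate calculi of finite rich signatures, *Algebra i Logika* 60 (2021), 587–611.
11. S. Salehi, Gödel's incompleteness phenomenon – computationally, arXiv:1211.7308.
12. J.A. Makowsky, On some conjectures connected with complete sentences, *Fund. Math.* 81 (1974), 193–202.
13. M.G. Peretyat'kin, Example of an ω₁-categorical complete finitely axiomatizable theory, *Algebra i Logika* 19 (1980), 314–347.
14. B. Durand, A. Romashchenko, On the expressive power of quasiperiodic SFT, *MFCS 2017*, 5:1–5:14.
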